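# A MULTIPLIER-FREE PROOF OF A CORRECTED OUTER APPROXIMATION THEOREM FOR PSEUDO-CONVEX MINLP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Chen and Yao stated that a mixed-integer nonlinear program (MINLP) with a smooth convex objective, differentiable pseudo-convex constraints, a compact convex set of continuous variables and calm subproblems is equivalent to a mixed-integer linear master program. They also stated that outer approximation (OA) solves it when the set of integer points is finite. We show by an example that both statements are false as printed, because the cuts at infeasible subproblems can remove the optimal solution. We correct the right-hand sides of those cuts and prove both statements under the original hypotheses. The correction changes nothing for convex constraints. If the set of integer points is infinite, some corrected inequalities may be strict. The proof rests on one first-order expansion along a segment and uses no multipliers, subdifferentials or normal cones.

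**Keywords.** Calmness; Mixed-integer nonlinear programming; MILP master program; Outer approximation; Pseudo-convexity.

## 1. INTRODUCTION

Outer approximation is a standard method for problems of the form

$$
(\mathrm P)\quad\begin{cases}\min\limits_{x,y}\ f(x,y)\\ \text{s.t. }\ g_i(x,y)\le 0,\ i=1,\dots,m,\\ \qquad x\in X,\ y\in Y,\end{cases}
$$

where $X\subseteq\mathbb R^n$ is compact and convex and $Y\subseteq\mathbb Z^p$. It alternates between a continuous subproblem, in which $y$ is fixed, and a mixed-integer linear program (MILP) built from linearizations.

The method is due to Duran and Grossmann [4]. Fletcher and Leyffer [5] and Bonami et al. [1] developed it for smooth convex problems. For pseudo-convex functions, a linearization at an infeasible point may cut off feasible points. For this reason the cutting plane methods of Westerlund et al. [11, 12] rescale the gradient. Hamzeei and Luedtke [6] and Kuchlbauer [7] gave other linearization methods for generalized convex constraints.

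Wei, Chen and Yao [9] studied (P) with convex $f$, pseudo-convex $g_i$ and calm subproblems. Their main results are the equivalence of (P) with a master program [9, Theorem 4.2] and, for finite $Y$, termination of OA at an optimal solution [9, Theorem 4.4]. Their argument uses Clarke's multiplier rule and subdifferential calculus. The later treatment of nonsmooth convex problems by Wei, Liu and Zeng [10] also uses multipliers, for both feasible and infeasible subproblems.

Our aim is a simpler proof. **However, Theorems 4.2 and 4.4 of [9] are false as printed** (Example 5.1), so we prove them with one family of cuts corrected. The hypotheses, the subproblems and all other cuts are those of [9]. We also prove Theorems 4.1 and 4.3 of [9] without change, and we determine exactly when the uncorrected equivalence holds for a problem that has an optimal solution.

The simplification comes from applying the definition of calmness directly along a segment. A single inequality, Proposition 3.1, then handles both kinds of subproblem. This inequality is a primal form of the known link between calmness and exact penalization [2], [3, Section 6.4], and we do not claim it as new. The absence of descent directions was used for feasible subproblems in [5] (see also [8, Lemma 6]), where it is drawn from a constraint qualification. The scheme of the termination proof is that of [4, 5], and our correction is in the spirit of the rescaling in [11, 12]. No result of these papers is used in the proofs.

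Section 2 fixes the definitions, and Section 3 proves the first-order inequality. Section 4 treats the cuts, the master program and the algorithm. Section 5 gives the counterexample, and Section 6 concludes.

## 2. PRELIMINARIES

Write $a_+:=\max\{a,0\}$, and let $\phi'(\bar x;d):=\lim_{t\downarrow0}(\phi(\bar x+td)-\phi(\bar x))/t$ when the limit exists. If $\phi$ is differentiable at $\bar x$, then $(\phi_+)'(\bar x;d)$ equals $\nabla\phi(\bar x)^Td$, $(\nabla\phi(\bar x)^Td)_+$ or $0$, according as $\phi(\bar x)$ is positive, zero or negative.

A differentiable function $g$ is *pseudo-convex* if, for all $z$ and $\bar z$,

$$
\begin{cases}
g(z)\le g(\bar z)\ \Longrightarrow\ \nabla g(\bar z)^T(z-\bar z)\le0,\\
g(z)< g(\bar z)\ \Longrightarrow\ \nabla g(\bar z)^T(z-\bar z)<0.
\end{cases}\tag{2.1}
$$

This is the definition of [9] in contrapositive form.

Let $J$ be a finite set, and let $\bar x$ be an optimal solution to

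$$
\min\{\varphi_0(x):\ \varphi_i(x)\le0\ (i\in J),\ x\in X\}.\tag{2.2}
$$

Following [3], the problem is *calm at* $\bar x$ if there are $\delta,M>0$ such that

$$
\varphi_0(x)-\varphi_0(\bar x)\ge-M\|u\|
$$

whenever $x\in X$, $u\in\mathbb R^J$, $\|x-\bar x\|<\delta$, $\|u\|<\delta$ and $\varphi_i(x)\le u_i$ for all $i\in J$. This holds automatically if $\bar x$ minimizes $\varphi_0$ over all of $X$.

## 3. A FIRST-ORDER RULE FOR CALM OPTIMIZATION PROBLEMS

The following proposition takes the place of the multiplier rules in [9, Section 3].

**Proposition 3.1.** *Let $X$ be convex, let (2.2) be calm at its optimal solution $\bar x$, and let $\varphi_i$ $(i\in J)$ be differentiable at $\bar x$. Let $x\in X$ and $d:=x-\bar x$. Suppose that $\nabla\varphi_i(\bar x)^Td\le0$ for every $i\in J$ with $\varphi_i(\bar x)=0$. Then $\varphi_0'(\bar x;d)\ge0$, provided this derivative exists.*

*Proof.* For $0<t\le1$ we have $\bar x+td\in X$. Put $u_i(t):=\varphi_i(\bar x+td)_+$ for $i\in J$. If $\varphi_i(\bar x)<0$, then $u_i(t)=0$ for small $t$. If $\varphi_i(\bar x)=0$, then $u_i(t)=(t\nabla\varphi_i(\bar x)^Td+o(t))_+=o(t)$. Hence, for small $t$, calmness gives

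$$
\varphi_0(\bar x+td)-\varphi_0(\bar x)\ge-M\|u(t)\|=o(t).
$$

Divide by $t$ and let $t\downarrow0$. ∎

## 4. PSEUDO-CONVEX MINLP AND THE CORRECTED OUTER APPROXIMATION ALGORITHM

Throughout this section, $f$ is convex and continuously differentiable, each $g_i$ is differentiable and pseudo-convex on $\mathbb R^n\times\mathbb R^p$, $X$ is nonempty, compact and convex, and $Y\subseteq\mathbb Z^p$ is nonempty. We write $z=(x,y)$ and denote the feasible set of (P) by $\Omega$.

For $w\in Y$, let $P(w)$ be problem (P) with $y$ fixed at $w$. Let $T$ be the set of $w\in Y$ for which $P(w)$ is feasible, and let $S:=Y\setminus T$. For $w\in S$ and a chosen $I_w\subseteq\{1,\dots,m\}$, consider

$$
F(w)\quad\begin{cases}\min\limits_x\ \sum_{i\in I_w}g_i(x,w)_+\\ \text{s.t. }\ g_i(x,w)\le0,\ i\notin I_w,\\ \qquad x\in X.\end{cases}
$$

We keep the assumptions of [9].

**A1** *For each $w\in T$, problem $P(w)$ is calm at its optimal solutions.*

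**A2** *For each $w\in S$, the set $I_w$ is chosen so that $F(w)$ is solvable and is calm at its optimal solutions.*

Let $x_w$ be any optimal solution to $P(w)$ if $w\in T$, and to $F(w)$ if $w\in S$. Put

$$
z_w:=(x_w,w),\qquad h_{w,i}(z):=\nabla g_i(z_w)^T(z-z_w),\qquad \ell_w(z):=f(z_w)+\nabla f(z_w)^T(z-z_w).
$$

For $z=(x,w)$, the number $h_{w,i}(z)$ is the derivative of $g_i(\cdot,w)$ at $x_w$ in the direction $x-x_w$.

### 4.1. Cuts at infeasible subproblems

Let $w\in S$. The *original cuts* at $w$, used in [9, (4.5) and (4.14)], are

$$
h_{w,i}(z)\le-g_i(z_w),\qquad i=1,\dots,m.\tag{4.1}
$$

We replace them by the *corrected cuts*

$$
h_{w,i}(z)\le\max\{-g_i(z_w),\gamma_{w,i}\},\qquad i=1,\dots,m,\tag{4.2}
$$

where $\sup\emptyset=-\infty$ and

$$
\gamma_{w,i}:=\sup\{h_{w,i}(z):\ z\in X\times\operatorname{conv}(Y),\ g_i(z)\le0\}.
$$

A cut with right-hand side $+\infty$ is void. If $g_i(z_w)>0$ and $\gamma_{w,i}=0$, the inequality in (4.2) is taken to be strict.

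Neither of these two cases occurs when $Y$ is finite. Indeed, the supremum is then over a compact set, and $h_{w,i}<0$ on that set by (2.1) if $g_i(z_w)>0$. So for finite $Y$ the corrected cuts are ordinary linear inequalities.

**Proposition 4.1.** *Let $w\in S$.*

(i) *Every $z\in\Omega$ satisfies (4.2).*

(ii) *No point of $X\times\{w\}$ satisfies (4.2), and none satisfies (4.1).*

*Proof.* (i) By definition, $h_{w,i}(z)\le\gamma_{w,i}$. If $g_i(z_w)>0$, then also $h_{w,i}(z)<0$ by (2.1), which covers the strict case.

(ii) Suppose that $z\in X\times\{w\}$ satisfies one of the two systems. By (2.1), $\gamma_{w,i}\le0$ whenever $g_i(z_w)\ge0$. Thus either system gives

$$
h_{w,i}(z)\le0\ \text{ if } g_i(z_w)=0,\qquad h_{w,i}(z)<0\ \text{ if } g_i(z_w)>0.
$$

Proposition 3.1 therefore applies to $F(w)$ and yields

$$
0\le\sum_{i\in I_w,\ g_i(z_w)>0}h_{w,i}(z)+\sum_{i\in I_w,\ g_i(z_w)=0}h_{w,i}(z)_+ .
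$$

The second sum is zero. The first has only negative terms, and it is nonempty because $x_w$ is feasible for $F(w)$ but not for $P(w)$. This is a contradiction. ∎

### 4.2. Cuts at feasible subproblems

Let $w\in T$ and $J_w:=\{i:g_i(z_w)<0\}$. If $J_w\ne\emptyset$, let $\beta_w$ be the supremum of $\max_{i\in J_w}h_{w,i}$ over $X\times\operatorname{conv}(Y)$. The parameter of [9, (4.9)] is

$$
\alpha_w:=\begin{cases}-\max_{i\in J_w}g_i(z_w)/\beta_w,&\text{if }J_w\ne\emptyset\text{ and }\beta_w>0,\\ 1,&\text{otherwise.}\end{cases}
$$

As in [9], we require $\alpha_w>0$. This means that $\beta_w<+\infty$ whenever it is defined, which is automatic for finite $Y$. The cuts at $w$ are those of [9]:

$$
g_i(z_w)+\alpha_wh_{w,i}(z)\le0,\qquad i=1,\dots,m.\tag{4.3}
$$

**Proposition 4.2.** *Let $w\in T$.*

(i) *Every $z\in\Omega$ satisfies (4.3), and $\ell_w(z)\le f(z)$.*

(ii) *If $z\in X\times\{w\}$ satisfies (4.3), then $\ell_w(z)\ge f(z_w)$.*

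*Proof.* (i) If $g_i(z_w)=0$, then $h_{w,i}(z)\le0$ by (2.1). If $i\in J_w$, then $\alpha_wh_{w,i}(z)\le\alpha_w\beta_w\le-g_i(z_w)$. Convexity of $f$ gives $\ell_w\le f$.

(ii) By (4.3), $h_{w,i}(z)\le0$ whenever $g_i(z_w)=0$. Proposition 3.1, applied to $P(w)$, gives $\nabla f(z_w)^T(z-z_w)\ge0$. ∎

### 4.3. The master program

For $W\subseteq Y$, consider

$$
M(W)\quad\begin{cases}\min\limits_{z,\theta}\ \theta\\ \text{s.t. }\ \ell_w(z)\le\theta\ \text{ and (4.3)},\quad w\in W\cap T,\\ \qquad\text{(4.2)},\quad w\in W\cap S,\\ \qquad z\in X\times Y.\end{cases}
$$

With (4.1) in place of (4.2), $M(Y)$ is the master program (MP) of [9]. Parts (i) of Propositions 4.1 and 4.2 give

$$
z\in\Omega\ \Longrightarrow\ (z,f(z))\text{ is feasible for }M(W).\tag{4.4}
$$

Parts (ii) give, for the corrected and the original cuts alike,

$$
(x,y,\theta)\text{ is feasible for }M(W)\text{ and }y\in W\ \Longrightarrow\ y\in T\text{ and }f(z_y)\le\theta.\tag{4.5}
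$$

**Theorem 4.1.** *Assume A1, A2 and $\alpha_w>0$ for all $w\in T$. With the corrected cuts, (P) and $M(Y)$ have the same optimal value. If $\bar z$ solves (P), then $(\bar z,f(\bar z))$ solves $M(Y)$. If $(x,y,\theta)$ solves $M(Y)$, then $z_y$ solves (P). The same assertions hold for $M(T)$ with the added constraint $y\in T$.*

*Proof.* In both cases, (4.4) sends each feasible point $z$ of (P) to a feasible point $(z,f(z))$ of the master program with the same value. Conversely, (4.5) sends each feasible point $(x,y,\theta)$ of the master program to a point $z_y\in\Omega$ of no greater value. So the optimal values agree, and both maps preserve optimality. ∎

The assertion on $M(Y)$ is the corrected form of [9, Theorem 4.2]. The assertion on $M(T)$ involves no corrected cut and contains [9, Theorem 4.1].

### 4.4. The algorithm

Given $y_0,\dots,y_k\in Y$, put

$$
Y^k:=\{y_0,\dots,y_k\},\qquad UBD^k:=\min\{f(z_w):w\in Y^k\cap T\},
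$$

with $\min\emptyset=+\infty$. Let $MP^k$ be $M(Y^k)$ with the added constraint $\theta<UBD^k$.

**Algorithm 1.**

1. Choose $y_0\in Y$ and set $k:=0$.
2. Solve $P(y_k)$, or $F(y_k)$ if $P(y_k)$ is infeasible, and form $MP^k$.
3. If $MP^k$ is infeasible, stop. Return a point $z_w$, $w\in Y^k\cap T$, that attains $UBD^k$, or report that (P) is infeasible if $UBD^k=+\infty$.
4. Otherwise take a feasible point $(x,y,\theta)$ of $MP^k$, for instance an optimal one. Set $y_{k+1}:=y$, increase $k$ by one and return to Step 2.

Allowing any feasible point in Step 4 includes the rule of [9]. It also covers the case $Y^k\cap T=\emptyset$, in which $\theta$ has no lower bound.

**Theorem 4.2.** *Assume A1, A2 and $\alpha_w>0$ for all $w\in T$.*

(i) *With the corrected or the original cuts, Algorithm 1 never generates a point of $Y$ twice.*

(ii) *If $Y$ is finite and the corrected cuts are used, Algorithm 1 stops after at most $|Y|$ iterations. It returns an optimal solution to (P) or correctly reports that (P) is infeasible.*

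*Proof.* (i) If $(x,y,\theta)$ were feasible for $MP^k$ with $y\in Y^k$, then (4.5) would give $UBD^k\le f(z_y)\le\theta<UBD^k$.

(ii) The bound on the number of iterations follows from (i). At termination $MP^k$ is infeasible, so (4.4) gives $f(z)\ge UBD^k$ for every $z\in\Omega$. If $UBD^k=+\infty$, this forces $\Omega=\emptyset$. Otherwise the returned point lies in $\Omega$ and has value $UBD^k$, so it is optimal. ∎

Part (i) contains [9, Theorem 4.3], and part (ii) is the corrected form of [9, Theorem 4.4]. The same proofs show what remains true without the correction.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that (P) has an optimal solution and that the original cuts are used.*

(i) *The conclusion of [9, Theorem 4.2], namely that the optimal values agree and $(\bar z,f(\bar z))$ solves (MP) for every optimal solution $\bar z$ to (P), holds if and only if every such $\bar z$ satisfies (4.1) for all $w\in S$.*

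(ii) *If $Y$ is finite and some optimal solution to (P) satisfies (4.1) for all $w\in S$, then Algorithm 1 returns an optimal solution.*

*Proof.* With the original cuts, (4.5) still holds, and (4.4) holds for those $z\in\Omega$ that satisfy (4.1) for all $w\in S$. For these conclusions, the proofs above need (4.4) only at the optimal solutions in question. The condition in (i) is necessary because $(\bar z,f(\bar z))$ must be feasible for (MP). ∎

**Remark 4.1.** (i) If $g_i$ is convex and $g_i(z)\le0$, then $h_{w,i}(z)\le g_i(z)-g_i(z_w)\le-g_i(z_w)$. Hence $\gamma_{w,i}\le-g_i(z_w)$, and (4.2) coincides with (4.1). For convex constraints, our theorems therefore give the printed statements of [9].

(ii) The correction costs at most one extra maximization of a linear function for each constraint violated at $z_w$. If $g_i(z_w)=0$, the right-hand side of (4.2) is $0$. If $g_i(z_w)<0$, the cut may be dropped, since the proof of Proposition 4.1(ii) does not use it.

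## 5. AN EXAMPLE

The following problem satisfies every hypothesis of [9, Theorems 4.2 and 4.4] and violates both conclusions.

**Example 5.1.** Consider

$$
\begin{cases}\min\limits_{x,y}\ f(x,y)=x-y\\ \text{s.t. }\ g(x,y)=2y-\dfrac{\sin(2\pi y)}{2\pi}\le0,\\ \qquad x\in[0,1],\ y\in\{-1,0,1\}.\end{cases}
$$

The function $g$ depends only on $y$, and $\partial g/\partial y=2-\cos(2\pi y)>0$. So $g(z)-g(\bar z)$ and $\nabla g(\bar z)^T(z-\bar z)$ both have the sign of $y-\bar y$, and $g$ is pseudo-convex.

At integer $y$ we have $g=2y$ and $\nabla g=(0,1)$. Thus $T=\{-1,0\}$, $S=\{1\}$, and the unique optimal solution is $(0,0)$, with value $0$. Take $I_w=\{1\}$ for $w=1$. Every optimal solution to a subproblem minimizes its objective over all of $X$, so A1 and A2 hold.

For both $w\in T$ we have $x_w=0$, $\ell_w(z)=x-y$ and $\alpha_w=1$, where $\beta_{-1}=2$. The cuts (4.3) are $y\le1$ at $w=-1$ and $y\le0$ at $w=0$. The original cut (4.1) at $w=1$ is

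$$
2+(y-1)\le0,\quad\text{that is,}\quad y\le-1.
$$

Hence (MP) has optimal value $1$ rather than $0$, contrary to [9, Theorem 4.2].

Now run the algorithm with the original cuts from $y_0=-1$. Then $UBD^0=1$, and the unique optimal solution to $MP^0$ is $(x,y,\theta)=(0,1,-1)$. So $y_1=1$, and the cut $y\le-1$ is added. Problem $MP^1$ requires $1\le x-y\le\theta<1$ and is infeasible. The algorithm stops with the non-optimal point $(0,-1)$, contrary to [9, Theorem 4.4].

With the correction, $\gamma_{1,1}=-1$ and the cut at $w=1$ becomes $y\le0$. The algorithm then visits $y=-1,1,0$ and returns $(0,0)$.

**Remark 5.1.** (i) The gap in [9] is that Proposition 4.1 there shows that (4.1) excludes $w$, but nothing shows that (4.1) retains $\Omega$. The proof of [9, Theorem 4.4] refers for this to the proof of [9, Theorem 4.1], which treats only $w\in T$.

(ii) In [9, (4.13)], the gradient in the cut at $y_l\in S$ is printed at $(x_j,y_j)$. We have read it at $(x_l,y_l)$, in agreement with [9, (4.5) and (4.14)]. Example 5.1 applies under either reading, since $\nabla g$ is the same at all points of $X\times Y$.

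## 6. CONCLUSIONS

Under the hypotheses of [9], the equivalence theorem and the correctness of OA for finite $Y$ hold once the cuts (4.1) are replaced by (4.2). Without this replacement both can fail. The proof has two ingredients: pseudo-convexity shows that the cuts retain every feasible point, and calmness along a segment shows that a visited integer point can offer no further improvement.
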